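# Exact Gaussian Moments and the Convergence of ReLU Training: a Pfaffian Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether gradient flow converges on the population risk of a deep (residual) ReLU network with Gaussian inputs. This is the standard model of teacher–student theory, yet existing convergence theorems for general ReLU networks exclude it. We show that the differential identities behind exact Gaussian moment matching form a triangular system in every dimension. As a result, the risk is definable in an o-minimal structure, at any depth and with arbitrary biases.

It follows that every trajectory converges to a critical point or escapes to infinity, and that the risk has finitely many possible limits. With weight decay, every trajectory converges.

We also determine how slow the convergence can be. The Łojasiewicz inequality already fails for one neuron. Every convergent trajectory is eventually within $1/\log_N t$ of its limit for some $N$-fold iterated logarithm. For each $N$, there is a two-layer network with tied and frozen weights that converges no faster.

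## 1 Introduction

When a ReLU network is trained by gradient flow on Gaussian data, do its weights converge? Much of the theory of feature learning is set in this model, including work on teacher recovery (Tian, 2017), spurious minima (Safran and Shamir, 2018; Arjevani and Field, 2020) and overparameterization (Xu and Du, 2023). These works analyze particular shallow networks through explicit formulas.

For a general network, monotonicity of the risk is not enough. A bounded gradient trajectory can spiral forever, even on a $C^\infty$ function. The usual remedy is to show that the risk is *tame*, meaning definable in an o-minimal structure (Kurdyka, 1998). This is immediate for an empirical risk. A population risk is an integral depending on parameters, and the known theorems on tameness of such integrals do not admit the Gaussian density (Table 1).

| Input distribution | Activation | References |
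|---|---|---|
| finite sample | definable | Davis et al. (2020); Ji and Telgarsky (2020) |
| compact support | analytic | Dereich and Kassing (2024) |
| piecewise polynomial density on a box | ReLU, one hidden layer | Eberle et al. (2021) |
| piecewise polynomial density on a box | ReLU, any depth | Jentzen and Riekert (2022) |
| globally subanalytic density | ReLU, any depth | Bolte, Le and Pauwels (2023) |
| **Gaussian or Gaussian mixture** | **ReLU, any depth** | **this paper** |

*Table 1: Assumptions in general convergence theorems for neural network training.*

There are two tasks: (i) show that the Gaussian risk is tame, and (ii) find what replaces the Łojasiewicz inequality, which gives polynomial rates on bounded data and is false here.

**Contribution.** We prove that the Gaussian risk of any ReLU network is definable in the Pfaffian closure of the real field, jointly in the weights, the teacher and the input distribution. This settles (i) and yields convergence of gradient flow. For (ii), we prove an iterated-logarithm rate and show that no fixed number of logarithms suffices.

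**Related work.** Our starting point is Kuang and Lin (2026), who compute the exact mean and covariance of one residual layer under Gaussian input. They work with differential identities of Gaussian integrals, represent $\Phi$ by an auxiliary Gaussian variable, and reach nonsmooth activations by dominated limits. To pass through several layers, they replace each hidden distribution by a Gaussian. We keep their three devices and omit that replacement. The resulting exact expression for a deep network is exponentially long, but tameness depends only on its differential structure.

The higher-dimensional identities we need are due to Plackett (1954) and Tallis (1961). Koyama and Takemura (2015) use such differential systems to evaluate orthant probabilities numerically.

The closest convergence result is that of Jentzen and Riekert (2022). For piecewise polynomial densities and targets on a box, they show that the risk is semialgebraic and that non-divergent trajectories converge at a polynomial rate. Bolte, Le and Pauwels (2023) treat SGD using the subanalytic integration theory of Cluckers and Miller (2011). For bias-free networks and centered inputs, homogeneity reduces the Gaussian integral to a sphere, where that theory applies. We know of no earlier theorem for Gaussian inputs that covers even one hidden ReLU layer of arbitrary width with biases.

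Kranz et al. (2025) prove a convergence-or-divergence dichotomy and a gap above the optimal risk for continuously differentiable activations. Our Theorem 4.1 and Corollary 5.1 have the same form. The passage from tameness to convergence follows Kurdyka (1998), D'Acunto (2000), and D'Acunto and Kurdyka (2006), with the nonsmooth calculus of Bolte and Pauwels (2021). We include that argument for completeness.

**Roadmap.** §2 states the problem and the tameness theorem. §3 gives examples that delimit what can be true. §4 states the convergence theorems, and §5 applies them to teacher–student landscapes and online SGD. Proofs are in the appendices.

## 2 Exact, triangular expressions for the population risk

Let $\sigma(z)=\max(z,0)$ act elementwise. A layer is a map

$$x\mapsto \sigma(Ax+b)+Cx+d. \tag{1}$$

A *polyhedron* is the solution set of finitely many weak or strict affine inequalities. A *polyhedral function* is a finite sum of polynomials multiplied by indicators of polyhedra. We write $\phi,\Phi$ for the standard normal density and distribution function, $B_r$ for the closed ball of radius $r$ about the origin, and $\exp_N,\log_N$ for $N$-fold iterates.

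**Definition 2.1.** A *training problem* consists of:

- a composition $f_\theta$ of layers (1), in which every entry of every $A,b,C,d$ is an affine function of $\theta\in\mathbb R^p$;
- an input $X\in\mathbb R^n$ distributed as a finite mixture of Gaussians, possibly singular;
- a target $T$ whose coordinates are polyhedral functions;
- a weight decay $\lambda\ge0$.

Its risk is

$$R(\theta)=\mathbb E\,\ell(\theta,X),\qquad \ell(\theta,x)=|f_\theta(x)-T(x)|^2+\lambda|\theta|^2 .$$

The *format* is the discrete data: the dimensions, the depth, the number of mixture components, and the numbers and types of terms, inequalities and monomials in $T$. All real coefficients, including $\lambda$, are collected in a vector $\omega$.

Weights may thus be trained, frozen or tied, and a layer with $A=0$, $b=0$ is linear. Targets include polynomials and ReLU or threshold teachers of any depth. Gaussian label noise is modeled by coordinates of $X$ that $f_\theta$ ignores.

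Let $g(\theta,x)$ be the gradient of $\ell$ returned by backpropagation with $\sigma'(0)=0$, and let $G(\theta)=\mathbb E\,g(\theta,X)$. Since $G$ may be discontinuous, we use its convex regularization.

**Definition 2.2.** Set

$$D(\theta)=\operatorname{conv}\{\lim_k G(\theta_k):\theta_k\to\theta\},\qquad m(\theta)=\min_{v\in D(\theta)}|v| .$$

A point is *critical* if $m(\theta)=0$. A *trajectory* is a locally absolutely continuous curve on $[0,\infty)$ with $\dot\theta\in-D(\theta)$ almost everywhere.

Trajectories exist from every initial point. The set $D(\theta)$ contains both $G(\theta)$ and the Clarke subdifferential of $R$, so our results cover the flows of both (Appendix C).

**Problem 1.** Does every bounded trajectory converge, and how fast?

We approach it through a question about integrals.

**Problem 2.** Are $R$ and $G$ definable in an o-minimal structure?

Throughout, *definable* means definable in the Pfaffian closure of the real field (Appendix A). This structure is o-minimal, and it has the following property: a $C^2$ function on a connected open definable set is definable whenever its gradient is.

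### 2.1 Our method

The ReLU covariance of Kuang and Lin (2026) is built from the bivariate normal distribution function $\Phi_2$. It satisfies

$$\partial_h\Phi_2(h,k;\rho)=\phi(h)\,\Phi\!\left(\frac{k-\rho h}{\sqrt{1-\rho^2}}\right),\qquad \partial_\rho\Phi_2=\partial_h\partial_k\Phi_2 .$$

Thus the gradient of $\Phi_2$ involves only $\Phi$ and elementary functions, and the derivative of $\Phi$ is elementary. The system is triangular, so $\Phi$ and then $\Phi_2$ are definable. The same descent works in every dimension.

**Lemma 2.3.** For each $q$, the function $F_q(h,\Sigma)=\mathbb P(Y\le h)$, where $Y\sim\mathcal N(0,\Sigma)$, is definable on $\mathbb R^q\times\{\Sigma\succ0\}$.

A network typically has more neurons than input dimensions, so singular covariances must also be handled. We reach them as limits of probit gates.

**Lemma 2.4.** The expectation of a polyhedral function under a Gaussian mixture is a definable function of all the coefficients of the function and the mixture.

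Once every neuron is declared active or inactive, the network is affine in its input. The inputs that produce a given pattern form a polyhedron. Summing over patterns answers Problem 2.

**Theorem 2.5 (Tameness).** For each format, $R$, $G$, $m$ and the graph of $D$ are definable jointly in $(\theta,\omega)$.

The proofs are in Appendix B.

## 3 Explicit examples

The first example shows that the polynomial rates known for bounded data do not carry over.

**Example 1 (one neuron).** Let $f_\theta(x)=a\,\sigma(wx+b)$ with all three parameters trained, and take $X\sim\mathcal N(0,1)$, $T=0$, $\lambda=0$. Start from $w_0>0$, $b_0<0$ and $a_0^2>w_0^2+b_0^2$. Stein's identity gives

$$\dot w=-2a^2w\,\Phi(b/w),\qquad \dot b=-2a^2\,\mathbb E\,\sigma(wX+b),\qquad \dot a=-2a\,\mathbb E\,\sigma(wX+b)^2 .$$

Both $b$ and $a^2$ decrease. By homogeneity, $a^2-w^2-b^2$ is conserved. Hence $b_0^2\le b^2\le a^2\le a_0^2$, and $w$ stays positive and decreases to $0$. The quantity $y=w^{-2}$ satisfies

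$$\dot y\le4a_0^2\,y\,e^{-b_0^2y/2}\le Ce^{-b_0^2y/4},$$

so $y=O(\log t)$. The set of zero risk is $\{a=0\}\cup\{w=0,\ b\le0\}$, and the distance to it is $w(t)\ge c/\sqrt{\log t}$.

An inequality $|\nabla R|\ge cR^\beta$ with $\beta<1$ near the limit would force a polynomial rate. So no Łojasiewicz inequality holds there.

The second example shows that some restriction on the target is needed for tameness.

**Example 2 (an oscillating target).** Let $f_b(x)=\sigma(x+b)$, $X\sim\mathcal N(0,1)$, $T(x)=\sin x$ and $\lambda=0$. Then $R''(b)-2\Phi(b)=2\phi(b)\sin b$. This has infinitely many isolated zeros, so $R$ is not definable.

The third example feeds one Gaussian tail into another.

**Example 3 (a tower of tails).** Let $X\sim\mathcal N(0,I_2)$, $T=0$, $\lambda=0$ and $\theta=(u_1,\dots,u_N,a_1,\dots,a_N)$. Put $u_{N+1}=0$. For each $j\le N$, the hidden layer contains

$$U_j=\sigma(u_jx_1-1),\qquad U_j'=\sigma(u_jx_2-1),\qquad V_j=\sigma(1-u_jx_1),$$

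and two constant units with values $u_j$ and $a_j$. The linear output layer contains

$$\frac{u_{j+1}-U_j-U_j'}{\sqrt2},\qquad \frac{u_{j+1}}{\sqrt2},\qquad V_j,\qquad a_j,\qquad u_j\cdot u_j+a_j\cdot a_j-\tfrac32 .$$

Every weight is affine in $\theta$. Let $M(u)=\mathbb E\,\sigma(uX_1-1)$.

Since $U_j$ and $U_j'$ are independent and identically distributed, the first two outputs contribute $(u_{j+1}-M(u_j))^2+\mathbb EU_j^2$ to the risk. Moreover $\mathbb EU_j^2+\mathbb EV_j^2=1+u_j^2$. Adding the last two outputs and completing the square gives

$$R(\theta)=\frac{9N}{4}+\sum_{j=1}^N\Big[(u_{j+1}-M(u_j))^2+(a_j^2+u_j^2-1)^2\Big]. \tag{2}$$

The function $M$ is exponentially small near zero. Along the curve on which all brackets but one vanish, the excess risk is the square of the $N$-fold iterate of $M$ at $u_1$.

## 4 Convergence and its rate

**Theorem 4.1 (Convergence).** For each format there is a constant $K$ such that, for every training problem of that format:

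1. For every $r>0$, the part of a trajectory inside $B_r$ has length at most $Kr$.
2. Every trajectory either converges to a critical point or satisfies $|\theta(t)|\to\infty$. If $\lambda>0$, every trajectory converges.
3. There is a set $\mathcal V$ of at most $K$ numbers that contains every critical value and the limit of $R$ along every trajectory, bounded or not.

The proof (Appendix D) compares each trajectory with a single definable curve that passes through the point of least slope on each level set.

**Theorem 4.2 (Upper bounds on the rate).** Suppose a trajectory converges to $\theta_\infty$.

1. There is an integer $N$ such that, for all large $t$,
$$R(\theta(t))-R(\theta_\infty)\le\frac2t,\qquad |\theta(t)-\theta_\infty|\le\frac1{\log_Nt}.$$
2. Suppose also that $\lambda=0$, $T$ is continuous, $X$ has a density and $R(\theta_\infty)=0$. Then for some $c>0$ and all large $t$,
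$$\operatorname{dist}\big(\theta(t),\{R=0\}\big)\le(\log t)^{-c}.$$

Example 1 shows that the second bound is sharp up to the value of $c$. The first bound cannot be improved to any fixed number of logarithms.

**Theorem 4.3 (Every iterated logarithm is needed).** For each $N\ge1$, the risk of Example 3 has an isolated global minimizer $\theta^*$ with the following property. From a nonempty open set of initial points, the trajectory converges to $\theta^*$ and satisfies

$$|\theta(t)-\theta^*|\ge\frac1{\log_Nt}\quad\text{for all large }t .$$

These theorems are proved in Appendices E and F. Together with Theorem 4.1 they answer Problem 1. The risk converges at the same $O(1/t)$ rate as on bounded data, while the weights can need a tower of exponentials in time to reach a given accuracy.

## 5 Applications

### 5.1 Teacher–student landscapes

**Corollary 5.1.** Fix the student and teacher architectures and the number of input components. The numbers of critical values and of connected components of the critical set are bounded independently of the teacher's weights and the input means and covariances. For each problem there is an $\varepsilon>0$ such that any trajectory reaching risk below $\inf R+\varepsilon$ has $R(\theta(t))\to\inf R$.

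*Proof.* The bounds follow from Theorem 4.1 and from fact (O2) of Appendix A applied to $\{m=0\}$. Choose $\varepsilon$ so that $\mathcal V$ has no element in $(\inf R,\inf R+\varepsilon)$. ∎

### 5.2 Online stochastic gradient descent

**Theorem 5.2.** Let $\theta_{k+1}=\theta_k-\eta_k\,g(\theta_k,X_k)$, where the $X_k$ are independent copies of $X$. Suppose the deterministic steps $\eta_k>0$ satisfy $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Almost surely, if the iterates are bounded, then $R(\theta_k)$ converges to an element of $\mathcal V$ and every accumulation point is critical.

The proof is in Appendix G.

## 6 Limitations

We do not decide when unregularized trajectories are bounded, and the constants $K$ and $N$ in the upper bounds are not explicit. For SGD we prove convergence of the risk, not of the iterates. Example 3 uses tied and frozen weights; with all weights free, the slowest rate we exhibit is that of Example 1. Cross-entropy loss and networks with several smooth nonlinear layers are not covered.

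## 7 Extensions

### 7.1 GeLU and probit networks

With $Z\sim\mathcal N(0,1)$, we have $\Phi(z)=\mathbb E\,\mathbf 1_{Z\le z}$ and $\operatorname{GeLU}(z)=\mathbb E\,z\mathbf 1_{Z\le z}$. A network with one hidden layer of such units is therefore $\mathbb E_Z\tilde f_\theta(x,Z)$, where $Z$ is now a Gaussian vector and $\tilde f_\theta$ is polyhedral. Taking an independent copy $Z'$,

$$R(\theta)=\mathbb E\big\langle\tilde f_\theta(X,Z)-T(X),\ \tilde f_\theta(X,Z')-T(X)\big\rangle+\lambda|\theta|^2 .$$

This is definable by Lemma 2.4, and it is $C^1$. Theorem 4.1 and part 1 of Theorem 4.2 follow with $D=\{\nabla R\}$ by the same proofs.

### 7.2 Randomized smoothing

For a scalar ReLU network, the smoothed classifier of Cohen et al. (2019) accepts $x$ when $\mathbb P(f_\theta(x+sZ)>0)>1/2$. The event is a finite disjoint union of polyhedra, so this condition is definable in $(x,\theta,s)$. Definable families in o-minimal structures have finite VC dimension (Laskowski, 1992). Hence the smoothed classifiers of a fixed architecture form a VC class, with no bound on the weights or the noise level.

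## 8 Novelty and significance

To our knowledge, this is the first convergence theorem for gradient flow on general ReLU networks with Gaussian inputs. It needs no assumption on width, initialization or realizability. The new ingredients are the tameness of the Gaussian risk and the hierarchy of iterated-logarithm rates. The hierarchy also shows that the result could not have come from a Łojasiewicz inequality, the tool used for bounded data.

---

## Appendix A. Preliminaries: the Pfaffian closure

We use the following standard facts about o-minimal expansions of the real field (van den Dries, 1998).

- **(O1)** Semialgebraic sets are definable. Definability is preserved by first-order constructions, including composition, inversion, limits, minima, partial derivatives and convex hulls.
- **(O2)** A definable subset of $\mathbb R$ is a finite union of points and intervals. In a definable family of sets, the number of connected components is uniformly bounded.
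- **(O3)** A definable family of nonempty sets has a definable selection.
- **(O4)** In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and open intervals on which the function is $C^1$ and monotone.

We also use two theorems about the Pfaffian closure $\mathcal P$ of the real field.

**Fact A.1 (Speissegger, 1999).** $\mathcal P$ is o-minimal. Every Rolle leaf of a nonsingular definable $C^1$ one-form on a definable open set is definable in $\mathcal P$.

A Rolle leaf is a closed, connected, embedded integral hypersurface such that every $C^1$ path with both endpoints on it is somewhere tangent to the kernel of the form.

Let $F$ be $C^2$ on a connected open definable set $U$, with definable gradient. Its graph is a Rolle leaf of $dy-dF$ on $U\times\mathbb R$, by Rolle's theorem applied to $y-F(x)$. Hence $F$ is definable. In particular, $\log$ and $\exp$ are definable.

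**Fact A.2 (Lion, Miller and Speissegger, 2003).** $\mathcal P$ is exponentially bounded: for each definable $h:(a,\infty)\to\mathbb R$ there is an $N$ with $h(t)\le\exp_N(t)$ for all large $t$.

## Appendix B. Derivation of tameness

**Proof of Lemma 2.3.** We induct on $q$, starting from $F_0=1$. The function $F_q$ is smooth on a convex open semialgebraic domain. Conditioning on the $i$th coordinate gives

$$\partial_{h_i}F_q(h,\Sigma)=\frac{1}{\sqrt{\Sigma_{ii}}}\,\phi\!\left(\frac{h_i}{\sqrt{\Sigma_{ii}}}\right)F_{q-1}\!\left(h_{-i}-\frac{\Sigma_{-i,i}\,h_i}{\Sigma_{ii}},\ \Sigma_{-i,-i}-\frac{\Sigma_{-i,i}\Sigma_{i,-i}}{\Sigma_{ii}}\right).$$

This is definable by induction. So are its derivatives $\partial_{h_j}\partial_{h_i}F_q$, by (O1).

The Gaussian density satisfies the heat equation in its covariance, and $F_q$ is its convolution with the indicator of an orthant. Hence, for symmetric $S$,

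$$\frac{d}{d\tau}\Big|_{\tau=0}F_q(h,\Sigma+\tau S)=\frac12\sum_{i,j}S_{ij}\,\partial_{h_i}\partial_{h_j}F_q(h,\Sigma).$$

The full gradient of $F_q$ is therefore definable, and Fact A.1 applies. ∎

**Proof of Lemma 2.4.** Write each mixture component as an affine image of a standard Gaussian. By linearity, it suffices to treat $\mathbb E[X^\beta\mathbf 1_P(X)]$, where $X\sim\mathcal N(0,I_n)$, $X^\beta$ is a monomial and $P$ is a polyhedron.

Let $P$ be given by $q$ inequalities comparing $(Ax)_j$ with $c_j$. Put $s_j=1$ if the $j$th is $(Ax)_j\le c_j$, and $s_j=-1$ if it is $(Ax)_j<c_j$. For every $x$ and $z$,

$$\mathbf 1\{Ax+\varepsilon^2z\le c+\varepsilon s\}\longrightarrow\mathbf 1_P(x)\qquad(\varepsilon\downarrow0).$$

This includes points with $(Ax)_j=c_j$, where the $j$th condition reads $\varepsilon z_j\le s_j$. Taking $z$ to be an independent standard Gaussian, dominated convergence gives

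$$\mathbb P(X\in P)=\lim_{\varepsilon\downarrow0}F_q\big(c+\varepsilon s,\ AA^\top+\varepsilon^4I\big).$$

This is definable in $(A,c)$, whatever the rank of $A$. Finally,

$$\mathbb E\big[e^{\tau\cdot X}\mathbf 1_P(X)\big]=e^{|\tau|^2/2}\,\mathbb P(X+\tau\in P)$$

is definable in $(\tau,A,c)$ and smooth in $\tau$. Its derivative $\partial_\tau^\beta$ at $\tau=0$ is the required moment. ∎

**Proof of Theorem 2.5.** A *pattern* $s$ assigns a value $s_i\in\{0,1\}$ to each ReLU unit $i$. Replace $\sigma$ at unit $i$ by multiplication by $s_i$, and denote the resulting preactivations and loss by $z_i^s(\theta,x)$ and $\ell^s(\theta,x)$. Each $z^s_i$ is affine in $x$ and polynomial in $\theta$. The loss $\ell^s$ is polynomial in $\theta$, with coefficients that are polyhedral functions of $x$. Define the polyhedra

$$P_s(\theta)=\{x:\ z_i^s>0\text{ if }s_i=1,\quad z_i^s\le0\text{ if }s_i=0\}.$$

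By induction over the layers, they partition $\mathbb R^n$. On $P_s(\theta)$ we have $\ell=\ell^s$ and $g=\nabla_\theta\ell^s$. Thus

$$R=\sum_s\mathbb E\big[\mathbf 1_{P_s(\theta)}\,\ell^s\big],\qquad G=\sum_s\mathbb E\big[\mathbf 1_{P_s(\theta)}\nabla_\theta\ell^s\big].$$

The integrands are polyhedral, with coefficients polynomial in $(\theta,\omega)$. Lemma 2.4 gives the claim for $R$ and $G$, and (O1) gives it for $D$ and $m$. ∎

## Appendix C. The chain rule

For $\theta$ in a bounded set, both $|\nabla_\theta\ell^s|$ and the Lipschitz constant of $\ell(\cdot,x)$ are bounded by a polynomial in $|x|$. So $R$ is locally Lipschitz and $G$ is locally bounded. Consequently $D$ is locally bounded, has a closed graph, and has nonempty compact convex values. In particular, $m$ is lower semicontinuous.

**Lemma C.1.** Along any absolutely continuous curve $\theta(t)$, for almost every $t$,

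$$\frac{d}{dt}R(\theta(t))=\langle v,\dot\theta(t)\rangle\quad\text{for all }v\in D(\theta(t)).$$

*Proof.* Call $s$ *admissible* at $(\theta,x)$ if $z_i^s\ge0$ whenever $s_i=1$, and $z_i^s\le0$ whenever $s_i=0$. This condition is closed in $\theta$, and it implies $\ell=\ell^s$. The pattern used by backpropagation is admissible.

Fix $x$ and $s$. The absolutely continuous functions $\ell(\theta(t),x)$ and $\ell^s(\theta(t),x)$ agree on the set of times at which $s$ is admissible. Their derivatives therefore agree almost everywhere on that set.

Integrating and using Fubini's theorem, we obtain two statements for almost every $t$. First, $\frac d{dt}R(\theta(t))=\langle G(\theta(t)),\dot\theta(t)\rangle$. Second, for almost every $x$ under the law of $X$, all admissible $s$ satisfy

$$\langle\nabla_\theta\ell^s(\theta(t),x),\dot\theta(t)\rangle=\langle g(\theta(t),x),\dot\theta(t)\rangle .$$

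Fix such a $t$ and let $\theta_k\to\theta(t)$. There are finitely many patterns, so for each $x$ the backpropagation pattern at $(\theta_k,x)$ is eventually admissible at $(\theta(t),x)$. Dominated convergence gives $\langle G(\theta_k),\dot\theta(t)\rangle\to\langle G(\theta(t)),\dot\theta(t)\rangle$. The identity passes to convex combinations of limits. ∎

Thus $D$ is a conservative field with convex values, and so it contains the Clarke subdifferential (Bolte and Pauwels, 2021).

Along a trajectory, apply Lemma C.1 first with $v=-\dot\theta$ and then with the shortest element of $D(\theta)$. This gives

$$|\dot\theta|=m(\theta),\qquad\frac d{dt}R(\theta)=-m(\theta)^2\qquad\text{a.e.} \tag{3}$$

Since $R\ge0$, Cauchy–Schwarz then gives

$$\int_0^\infty m(\theta(t))^2\,dt\le R(\theta(0)),\qquad|\theta(t)-\theta(0)|\le\sqrt{t\,R(\theta(0))}. \tag{4}$$

Local solutions exist because $D$ is upper semicontinuous with compact convex values (Aubin and Cellina, 1984). The same estimate on finite intervals shows that they extend to all time.

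## Appendix D. Proof of Theorem 4.1

For $y$ in the interval $I_r=R(B_r)$, let

$$m_r(y)=\min\{m(\theta):\theta\in B_r,\ R(\theta)=y\}.$$

The minimum is attained, by compactness and lower semicontinuity.

**Lemma D.1.** There is a constant $K_1$, depending only on the format, such that $\int_{I_r}dy/m_r(y)\le K_1r$ for all $r>0$.

*Proof.* By Theorem 2.5 and (O3), we can choose a minimizer $\xi(y)$ definably in $(y,r,\omega)$. By (O4), apart from finitely many points, $I_r$ is a union of at most $K_0$ intervals on which every coordinate of $\xi$ is $C^1$ and monotone. Here $K_0$ depends only on the format. Hence $\int|\xi'|\le2pK_0r$.

Differentiate $R(\xi(y))=y$ using Lemma C.1 and the shortest element of $D(\xi(y))$. This gives $1\le m_r(y)|\xi'(y)|$ almost everywhere. ∎

**Part 1.** At almost every time with $\theta(t)\in B_r$ and $\dot\theta\ne0$, equation (3) gives $|\dot\theta|\le|\frac d{dt}R(\theta)|/m_r(R(\theta))$. The function $R(\theta(t))$ is monotone and absolutely continuous. Writing $R_\infty$ for its limit and changing variables,

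$$\int_{t_0}^\infty|\dot\theta|\,\mathbf 1_{\theta\in B_r}\,dt\ \le\ \int_{I_r\cap[R_\infty,\,R(\theta(t_0))]}\frac{dy}{m_r(y)}\ \le\ K_1r. \tag{5}$$

**Part 2.** If $|\theta(t)|\not\to\infty$, the trajectory visits some $B_r$ at arbitrarily late times. Choose such a time after which its remaining length inside $B_{r+1}$ is less than $1$. It then never leaves $B_{r+1}$, so it has finite length and converges.

By (4), $m(\theta(t_k))\to0$ along some sequence $t_k\to\infty$. The limit is therefore critical, by lower semicontinuity. If $\lambda>0$, then $\lambda|\theta(t)|^2\le R(\theta(0))$, which excludes divergence.

**Part 3.** Let $\mathcal V$ be the set of $c$ for which some sequence satisfies

$$R(\theta_k)\to c,\qquad(1+|\theta_k|)\,m(\theta_k)\to0 .$$

It contains all critical values. Along a trajectory, (4) gives times $t_k\to\infty$ with $t_k\,m(\theta(t_k))^2\to0$, and also $|\theta(t_k)|=O(\sqrt{t_k})$. So $R_\infty\in\mathcal V$.

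It remains to count $\mathcal V$. Let

$$S(r,\delta)=\{y\in I_r:m_r(y)\le\delta/r\}.$$

By Lemma D.1, this set has measure at most $K_1\delta$. By (O2), it has at most $K_2$ components, where $K_2$ depends only on the format.

Fix $c\in\mathcal V$ and $\delta>0$. The set of $r$ with $\operatorname{dist}(c,S(r,\delta))\le\delta$ is definable. It is also unbounded. Indeed, if the sequence $\theta_k$ is unbounded, take $r=|\theta_k|$ along a subsequence. If it is bounded, then $c$ is a critical value and all large $r$ qualify. By (O2), the set contains all large $r$.

Suppose $\mathcal V$ had $K_2+1$ distinct elements. For every $\delta$ and all large $r$, two of them would lie within $\delta$ of the same component of $S(r,\delta)$. They would then be within $(K_1+2)\delta$ of each other, which is impossible for small $\delta$. Take $K=\max(K_1,K_2)$. ∎

## Appendix E. Proof of Theorem 4.2

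**Part 1.** Let $c=R(\theta_\infty)$ and $\Delta(t)=R(\theta(t))-c$. If $\Delta$ vanishes at a finite time, the trajectory is constant afterwards by (3). So assume $\Delta>0$, and choose $r$ such that $B_r$ contains the trajectory.

By (O2), (O4) and Lemma D.1, the function $y\mapsto m_r(c+y)$ is positive, $C^1$ and monotone on some interval $(0,y_0)$. Define

$$\Psi(y)=\int_0^y\frac{dy'}{m_r(c+y')} .$$

This function is strictly increasing, tends to $0$ at $0$, and is definable by Fact A.1.

If $m_r(c+\cdot)$ is nondecreasing, then $m_r(c+y)\ge y/\Psi(y)$. If it is nonincreasing, it is bounded below by a positive constant near $0$. In both cases $m_r(c+y)\ge y$ for small $y$. By (3), eventually $\dot\Delta\le-\Delta^2$. Hence $\Delta(t)\le2/t$ for large $t$.

By (5), $|\theta(t)-\theta_\infty|\le\Psi(2/t)$ for large $t$. The function $\chi(t)=1/\Psi(2/t)$ is definable and increases to infinity. Fact A.2 applied to $\chi^{-1}$ gives an $N$ with $\chi(t)\ge\log_Nt$ for large $t$.

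**Part 2.** Below, constants may depend on the problem and on $r$. Let $k\ge1$ bound the degrees in $T$, and put $e_\theta=f_\theta-T$. For $\theta\in B_r$, both $|e_\theta(x)|$ and the Lipschitz constant of $e_\theta$ on the unit ball about $x$ are at most $C(1+|x|)^k$. The latter bound uses the continuity of $T$. The function

$$W(\theta)=\sup_x\frac{|e_\theta(x)|}{(1+|x|)^{k+1}}$$

is continuous and semialgebraic. Its zero set is $\mathcal Z=\{R=0\}$, because $e_\theta$ is continuous and the density of $X$ is positive. The semialgebraic Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7) gives a $\beta>0$ such that

$$\operatorname{dist}(\theta,\mathcal Z)^\beta\le C\,W(\theta)\quad\text{on }B_r. \tag{6}$$

Suppose $0<W=W(\theta)<1$. Choose $x_0$ with $|e_\theta(x_0)|\ge\frac W2(1+|x_0|)^{k+1}$. The growth bound forces $|x_0|\le C/W$. The Lipschitz bound shows that $|e_\theta|\ge W/4$ on a ball of radius $cW$ about $x_0$. On that ball the density of $X$ is at least $e^{-C/W^2}$. Hence

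$$R(\theta)\ge c\,W^{n+2}e^{-C/W^2}\ge e^{-C'/W^2}.$$

Along the trajectory, $W\to0$ and eventually $R\le2/t$. So $W^2=O(1/\log t)$, and (6) completes the proof. ∎

## Appendix F. Proof of Theorem 4.3

**The tail function.** The function $M$ is even, with $M(0)=0$ and $M'(u)=\phi(1/u)$ for $u>0$. It is smooth, $M'(0)=0$, and neither $M$ nor $M'$ vanishes at any $u\ne0$.

Write $M_j$ for its $j$th iterate. For small $u>0$ we have $M(u)\le u\,\phi(1/u)\le e^{-4/u}$. Since $M$ is increasing on $(0,\infty)$, induction on $j$ gives

$$M_j(1/y)\le\exp_j(y)^{-4}\quad\text{for large }y. \tag{7}$$

**The risk.** Every preactivation that depends on $\theta$ is almost surely nonzero. So $G=\nabla R$, and trajectories solve the smooth equation $\dot\theta=-\nabla R$. Put

$$\alpha_j=u_{j+1}-M(u_j),\qquad\beta_j=a_j^2+u_j^2-1,\qquad Q=|\alpha|^2+|\beta|^2,\qquad\rho^2=Q-\alpha_N^2 .$$

By (2), $R=9N/4+Q$. If $Q=0$, then $M(u_N)=0$, and backward induction gives $u=0$ and $a_j=\pm1$. Let $\theta^*$ be the minimizer with all $a_j=1$.

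Let $J$ be the Jacobian of $(\alpha,\beta)$. At $\theta^*$ its rows are the coordinate vectors of $u_2,\dots,u_N$, one zero row, and twice the coordinate vectors of the $a_j$. Hence $\|J(\theta^*)\|=2$, and $|J(\theta^*)^\top(\alpha,\beta)|\ge\rho$.

Choose a closed ball $\mathcal B$ about $\theta^*$, of radius $\kappa\le1/2$, such that $\|J-J(\theta^*)\|\le1/4$ on $\mathcal B$ and $|M'|\le1/240$ on $[-\kappa,\kappa]$. Since $\nabla Q=2J^\top(\alpha,\beta)$, on $\mathcal B$ we have

$$2\rho-\tfrac12\sqrt Q\ \le\ |\nabla Q|\ \le\ 5\sqrt Q. \tag{8}$$

Let $e=M_N(u_1)$. The errors $d_j=|u_j-M_{j-1}(u_1)|$ satisfy $d_1=0$ and $d_{j+1}\le\rho+d_j/4$ for $j<N$. Thus $d_N\le4\rho/3$, and $|M(u_N)-e|\le\rho/3$. Because $|\alpha_N|=M(u_N)$,

$$\sqrt Q\le\tfrac43\rho+e. \tag{9}$$

**An invariant region.** Define the open set

$$\mathcal O=\Big\{\theta\in\operatorname{int}\mathcal B:\ Q<\min_{\partial\mathcal B}Q,\quad u_1>0,\quad\sqrt Q<3e\Big\}.$$

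It is nonempty. To see this, take $u_1>0$ small, $u_{j+1}=M(u_j)$ for $j<N$, and $a_j=\sqrt{1-u_j^2}$. Then $\sqrt Q=e$.

Suppose a trajectory starting in $\mathcal O$ had a first exit time. Since $Q$ decreases, it cannot reach $\partial\mathcal B$. Up to that time, (8) gives

$$|\dot u_1|\le15e\le u_1, \tag{10}$$

so $u_1$ remains positive. Therefore $\sqrt Q=3e>0$ at the exit time.

At that time, (9) gives $\rho\ge\sqrt Q/2$, and then (8) gives $|\nabla Q|\ge\sqrt Q/2$. Consequently,

$$\frac d{dt}\log\sqrt Q=-\frac{|\nabla Q|^2}{2Q}\le-\frac18,\qquad\Big|\frac d{dt}\log e\Big|\le\frac{|\dot u_1|}{240\,e}\le\frac1{16}.$$

So $\sqrt Q/e$ has a strictly negative derivative at the time it first reaches $3$ from below. This is a contradiction. Hence $\mathcal O$ is forward invariant, and (10) holds for all time.

**The limit.** By Theorem 4.1, the trajectory converges to a critical point in $\mathcal B$. There $\partial_{a_j}Q=4a_j\beta_j=0$, so $\beta=0$. The remaining equations are

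$$\alpha_1M'(u_1)=0,\qquad\alpha_{j-1}=\alpha_jM'(u_j)\quad(2\le j\le N).$$

If $u_1\ne0$, they give successively $\alpha_1=0$, $u_2=M(u_1)\ne0$, $\alpha_2=0$, and so on. This ends with $u_N\neq0$ and $\alpha_N=-M(u_N)=0$, which is impossible. So $u_1=0$ at the limit. The bound $\sqrt Q\le3e$ then gives $Q=0$, and the limit is $\theta^*$.

**The rate.** Let $y=1/u_1$, which tends to infinity. For large $y$ we have $\exp_N'(y)\le\exp_N(y)^2$. By (7) and (10), for large $t$,

$$\frac d{dt}\exp_N(y)\le\exp_N(y)^2\cdot15y^2\exp_N(y)^{-4}\le\frac12 .$$

Hence $\exp_N(y(t))\le t$ for large $t$. This gives $|\theta(t)-\theta^*|\ge u_1(t)\ge1/\log_Nt$. ∎

## Appendix G. Proof of Theorem 5.2

We use the following special case of Davis et al. (2020, Theorem 3.2). Let $D$ be locally bounded, with a closed graph and nonempty convex values. Let $\theta_{k+1}=\theta_k-\eta_k(v_k+\zeta_k)$ be a bounded sequence with $v_k\in D(\theta_k)$ and steps as in Theorem 5.2. Assume that:

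- $\sum\eta_k\zeta_k$ converges;
- $R$ is continuous and bounded below, and its non-critical values are dense;
- $R$ is nonincreasing along trajectories, and nonconstant along those that start at a non-critical point.

Then every accumulation point is critical and $R(\theta_k)$ converges.

Take $v_k=G(\theta_k)$ and $\zeta_k=g(\theta_k,X_k)-G(\theta_k)$. For each integer $r$, the martingale $\sum_k\eta_k\zeta_k\mathbf 1_{|\theta_k|\le r}$ is bounded in $L^2$, because $g$ grows polynomially in $x$, uniformly on $B_r$. It therefore converges almost surely. This gives the first condition on the event that the iterates are bounded.

The second condition follows from part 3 of Theorem 4.1. The third follows from (3) and the lower semicontinuity of $m$. The limit of $R(\theta_k)$ is a critical value, so it lies in $\mathcal V$. ∎
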